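# A Greedy Algorithm for Universal Facility Location that is Truthful in the Opening Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit, Garg, Khandekar and Kumar [1] obtained a $7+\epsilon$ approximation for metric universal facility location by local search with add and pivot operations. Bansal, Garg and Gupta [7, 8] later reached $5+\epsilon$, both for this problem and for its special case with hard capacities (1-CFL). These algorithms close capacity that they opened earlier, and they are not known to yield truthful mechanisms.

We show that the add operation alone is enough, if every unit of capacity carries a toll proportional to its cost and the penalty for unserved demand rises gradually. For splittable demands and explicitly listed non-decreasing cost functions, the resulting greedy algorithm is a deterministic polynomial time $4.95$ approximation. It gives a deterministic truthful mechanism with the same ratio when each facility has its own seller, the opening costs are private, and no seller is indispensable. In 1-CFL the capacities may be private too. To our knowledge, this is the first polynomial time truthful mechanism with a constant ratio for hard capacities in general metrics.

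## 1 Problem Definitions

### 1.1 1-CFL

An instance has facilities $F$, clients $C$, and distances $c$ on $X=F\cup C$ that are symmetric and satisfy the triangle inequality. Client $j$ has demand $d_j$, which may be split among facilities. The total demand is $D=\sum_j d_j\ge1$. Facility $i$ can be opened once, at cost $f_i$, and can then serve up to $u_i$ units. Serving one unit of $j$ from $i$ costs $c_{ij}$. We minimize the sum of the opening and service costs.

### 1.2 Universal Facility Location Problem

In the universal problem (UniFL), installing capacity $q$ at facility $i$ costs $G_i(q)$, where $G_i$ is non-decreasing and $G_i(0)=0$. A solution $S=(q,x)$ must satisfy

$$\sum_i x_{ij}=d_j\quad(j\in C),\qquad \sum_j x_{ij}\le q_i\quad(i\in F),\qquad x\ge0 .$$

Its cost is $C(S)=C_f(S)+C_s(S)$, where $C_f(S)=\sum_iG_i(q_i)$ and $C_s(S)=\sum_{i,j}c_{ij}x_{ij}$.

Each $G_i$ is given by a list of capacity *levels*, starting with $0$, together with their costs. A capacity between two levels costs as much as the higher one, and capacities above the last level are unavailable. Thus 1-CFL is the case of one positive level per facility. All input numbers are non-negative integers written in binary, and the instance is assumed to be feasible.

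### 1.3 Private Opening Costs

Suppose that each facility belongs to a different seller, and that $G_i(\ell)=f_i+H_i(\ell)$ at every positive level $\ell$. The non-negative, non-decreasing function $H_i$ is public, as are the distances and demands. The integer opening cost $f_i\ge 0$ is known only to seller $i$.

In 1-CFL we have $H_i=0$, and we also allow $u_i$ to be private. In that case a winner must provide the capacity it reported. Winning with an overstated capacity therefore has infinite cost.

A mechanism collects reports, chooses a solution and pays the sellers. A seller's utility is its payment minus its true cost. The mechanism is *truthful* if an honest report maximizes this utility, and makes it non-negative, whatever the others report. Its approximation ratio refers to $C(S)$, not to the payments.

We assume that no seller is indispensable: for every $i$, the capacities offered by the others suffice to serve $D$. A buyer can ensure this by including its own facility of capacity $D$ at a known cost.

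**Earlier work.** Pál, Tardos and Wexler [2] gave the first constant approximation for 1-CFL with nonuniform capacities, and Mahdian and Pál [3] did so for UniFL. The local search algorithms of [1, 4, 5, 6, 7, 8] brought both ratios down to $5+\epsilon$. Recent work [11] still cites this as the best ratio for 1-CFL. Larger constants are known through LP rounding [9, 10].

A truthful mechanism needs a further property: a winner must still win after lowering its bid. None of these algorithms is known to have it. Minooei and Swamy [12] gave a constant-factor mechanism, truthful in expectation, for uncapacitated facilities. Briest, Krysta and Vöcking [13] treated knapsack-type procurement, which corresponds to a single location. For hard capacities at many locations, the greedy algorithms based on submodular covering [14, 15] have logarithmic ratios.

We give a greedy algorithm with $C(S)\le4.95\,C_f(S^*)+3.43\,C_s(S^*)$, where $S^*$ is an optimal solution (Theorem 3.6). We then turn it into a truthful mechanism for the model above (Theorem 3.8).

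## 2 Algorithm

The algorithm buys capacity in *blocks*. If facility $i$ is at level $q_i$, then each higher level $\ell$ defines a candidate block $e$ located at $i$. Its size, cost and *toll* are

$$u_e=\ell-q_i,\qquad f_e=G_i(\ell)-G_i(q_i),\qquad a_e=\frac49\cdot\frac{f_e}{u_e}.$$

We also write $e$ for the location of a block, and put $f(B)=\sum_{e\in B}f_e$.

For any set $B$ of blocks and any *penalty* $t>0$, let $P(B,t)$ be the value of the following flow problem.

$$\begin{array}{lll}\text{minimize}&\sum_{e\in B,\,j\in C}(c_{ej}+a_e)\,x_{ej}+t\sum_{j}z_j\\ \text{subject to}&\sum_{e\in B}x_{ej}+z_j=d_j&\forall j\in C\\&\sum_jx_{ej}\le u_e&\forall e\in B\\&x,z\ge0.\end{array}$$

Here $z_j$ is the unserved demand of client $j$. Tolls and penalties only guide the algorithm. They are not part of the cost of its output.

**Algorithm for UniFL.** Let $B$ be the set of blocks bought so far. There is one operation.

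- `add`$(i,\ell)$: Buy the block $e$ that raises facility $i$ from its current level to level $\ell$. The operation is *admissible* at penalty $t$ if the *gain* $P(B,t)-P(B+e,t)$ is at least $f_e$.

Fix an order of the facilities, put $\eta=1/2000$, and start with $B=\emptyset$. Phase $k=0,1,2,\dots$ uses the penalty

$$t_k=\frac{(1+\eta)^k}{3000D}$$

and has two steps.

1. While some operation is admissible, take the first facility that has one, and perform its admissible operation with the smallest $\ell$.
2. If some optimal solution of $P(B,t_k)$ has $z=0$, stop. Output the current levels and a minimum cost assignment to them.

**The mechanism.** Run the algorithm on the reports. A seller *wins* if a block of its facility is bought. For a winner $i$, let $\theta_i$ be the largest opening cost with which it would still win, when all other reported data are unchanged. Pay it $\theta_i+H_i(q_i)$, where $q_i$ is its final level. Losers are paid nothing. This is the usual critical value rule [18].

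Without capacities and tolls, the algorithm is essentially the greedy algorithm of Jain et al. [16]. Charging a multiple of $f_e/u_e$ per unit is a standard device for soft capacities [17]. Here the toll keeps a record of past spending, so that a large facility is credited for the small ones it could replace. The dual variables of Carnes and Shmoys [19] play a similar role for a single client.

The toll cannot be dropped. Place demand $2^n-1$ at one point, with facilities of cost $1$ and capacities $1,2,\dots,2^{n-1}$, and a facility of cost $3$ and capacity $2^n-1$. Without tolls, the gain of the last facility stays below $2(1+\eta)$, and the algorithm pays $n$.

**Efficient implementation.** Let $M\ge1$ bound all distances and listed costs. We claim that the algorithm stops no later than the first phase with $t_k>3M$.

Suppose that an optimal flow leaves demand unserved at the end of such a phase. Serving a unit costs at most $2M$, so all bought blocks are full. By integrality, at least one unit is unserved. The instance is feasible, so a candidate block exists. Its gain is at least $t_k-2M>M$. It is therefore admissible, a contradiction.

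So there are $O(\log(2DM))$ phases. The number of purchases is at most the number of listed levels, and each test needs at most two minimum cost flow computations. The running time is polynomial in the input size.

## 3 Analysis

Let $S$ be the output, and let $S^*=(q^*,x^*)$ be an optimal solution in which every $q_i^*$ is a level. Let $K$ be the last phase. Write $B_k$ for the set of blocks owned at the end of phase $k$, with $B_{-1}=\emptyset$. Write $t_e$ for the penalty at which block $e$ was bought.

We work with the dual of the flow problem. We bound $C(S)$ using the highest dual price that each point receives during the run. We then split this price function into pieces of different scales, and compare each piece with a part of $S^*$.

**Prices.** A *price function* is a map $\varphi:X\to\mathbb R_{\ge0}$ with $|\varphi(v)-\varphi(v')|\le c_{vv'}$ for all $v,v'$. With $y^+=\max(y,0)$, define

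$$R_B(\varphi)=\sum_{e\in B}u_e\,(\varphi(e)-a_e)^+,\qquad V_B(\varphi)=\sum_jd_j\varphi(j)-R_B(\varphi).$$

The pointwise maximum $\varphi\vee\psi$ and minimum $\varphi\wedge\psi$ of two price functions are price functions. The quantity $R_B(\varphi)$ is non-decreasing in $\varphi$. Each term of $V_B$ depends on a single point, so

$$V_B(\varphi)+V_B(\psi)=V_B(\varphi\vee\psi)+V_B(\varphi\wedge\psi).\tag{1}$$

The first lemma is standard. Part (b) is the submodularity of savings in the transportation problem [20].

**Lemma 3.1**

(a) *$P(B,t)$ is the maximum of $V_B(\varphi)$ over price functions $\varphi\le t$.*

(b) *If $B\subseteq B'$ and $e\notin B'$, then $P(B,t)-P(B+e,t)\ge P(B',t)-P(B'+e,t)$.*

*Proof.* The dual program maximizes $\sum_jd_j\alpha_j-\sum_eu_e\beta_e$ subject to $\alpha_j\le t$, $\alpha_j\le c_{ej}+a_e+\beta_e$ and $\beta\ge0$. A price function $\varphi\le t$ gives the feasible solution $\alpha_j=\varphi(j)$, $\beta_e=(\varphi(e)-a_e)^+$, of value $V_B(\varphi)$. Conversely, given a feasible $(\alpha,\beta)$, put

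$$\varphi(v)=\min\Big\{t,\ \min_{e\in B}\,(c_{ev}+a_e+\beta_e)\Big\}.$$

This is a price function with $\varphi(j)\ge\alpha_j$ and $(\varphi(e)-a_e)^+\le\beta_e$. This proves (a).

For (b), let $\varphi$ and $\psi$ attain the maximum in (a) for $B+e$ and $B'$ respectively. By (1) and the monotonicity of $R$,

$$V_{B+e}(\varphi)+V_{B'}(\psi)\le V_B(\varphi\vee\psi)+V_{B'+e}(\varphi\wedge\psi)\le P(B,t)+P(B'+e,t).\qquad∎$$

**Lemma 3.2**

(a) *Every bought block satisfies $t_e\ge a_e+f_e/u_e=\frac{13}4a_e$.*

(b) *Suppose that facility $i$ has reached level $\ell$ or a higher one. Then the tolls on its first $\ell$ units of capacity sum to at most $\frac49G_i(\ell)$.*

*Proof.* By Lemma 3.1(a), the gain of $e$ is at most $u_e(t_e-a_e)^+$. The gain is at least $f_e$, which gives (a) when $f_e>0$. When $f_e=0$, we have $a_e=0$ and (a) is trivial.

For (b), the tolls on a whole block $e$ sum to $\frac49f_e$. This settles the case where $\ell$ is an endpoint of a block. Otherwise $\ell$ lies strictly inside a bought block $e$. Let $e'$ be the shorter candidate block that starts where $e$ starts and ends at $\ell$. It suffices to show that $f_e/u_e\le f_{e'}/u_{e'}$.

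Suppose not, and put $\sigma=u_{e'}/u_e$. Then $a_{e'}<a_e$ and $f_{e'}<\sigma f_e$. Mix optimal flows from just before and just after the purchase of $e$, with weights $1-\sigma$ and $\sigma$. The mixture sends at most $u_{e'}$ units to $e$. Hence the gain of $e'$ was at least $\sigma f_e>f_{e'}$. The algorithm takes the smallest admissible level, so it would not have chosen $e$. ∎

The usual analysis of the add operation bounds the service cost by the whole cost of $S^*$ [1, Lemma 3.1]. We need a version that charges only a chosen part of $S^*$. Give facilities and clients the weights

$$w(i)=\tfrac{13}9\,G_i(q_i^*),\qquad w(j)=\sum_ic_{ij}x^*_{ij}.$$

For $Z\subseteq X$, let $w(Z)$ be the total weight of its points.

**Lemma 3.3** *Let $\gamma\le t_k$ be a price function, and let $Z=\{v:\gamma(v)>0\}$. Then $V_{B_k}(\gamma)\le w(Z)$.*

*Proof.* Write $B=B_k$ and $t=t_k$. Consider the facilities $i\in Z$ whose level at the end of phase $k$ is below $q_i^*$. Let $O$ contain, for each of them, the candidate block that raises it to $q_i^*$. No block of $O$ is admissible, so Lemma 3.1(b) gives

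$$P(B,t)-P(B\cup O,t)\le f(O)\le\sum_{i\in Z\cap F}G_i(q_i^*).$$

Let $\psi\le t$ be an optimal price function for $B\cup O$, and put $\chi=\gamma\wedge\psi$. We have

$$V_B(\gamma\vee\psi)\le P(B,t),\qquad V_B(\psi)=P(B\cup O,t)+R_O(\psi)\ge P(B\cup O,t)+R_O(\chi).$$

Applying (1) to $\gamma$ and $\psi$, we obtain

$$V_B(\gamma)\le\sum_{i\in Z\cap F}G_i(q_i^*)+V_{B\cup O}(\chi).\tag{2}$$

At a facility $i\in Z$, the blocks of $B\cup O$ provide at least $q_i^*$ units. By Lemma 3.2(b) and the choice of $O$, the tolls on the first $q_i^*$ units sum to at most $\frac49G_i(q_i^*)$. So these blocks contribute at least $q_i^*\chi(i)-\frac49G_i(q_i^*)$ to $R_{B\cup O}(\chi)$.

Since $\chi$ vanishes outside $Z$ and $q_i^*\ge\sum_jx^*_{ij}$, it follows that

$$V_{B\cup O}(\chi)\le\sum_{i,j}x^*_{ij}\big(\chi(j)-\chi(i)\big)+\frac49\sum_{i\in Z\cap F}G_i(q_i^*).$$

The difference $\chi(j)-\chi(i)$ is at most $c_{ij}$ if $j\in Z$, and at most $0$ otherwise. Substituting in (2) proves the lemma. ∎

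**The Highest Prices.** For $0\le k\le K$, let $\varphi_k\le t_k$ be an optimal price function for $P(B_{k-1},t_k)$. These are the prices at the start of phase $k$. Let $\varphi_{K+1}\le t_K$ be optimal for $P(B_K,t_K)$. Define

$$\Phi_k=\varphi_k\vee\varphi_{k+1}\vee\dots\vee\varphi_{K+1},\qquad\Phi=\Phi_0 .$$

Then $\Phi$ is a price function and $\Phi\le t_K$.

Call a bought block $e$ *overtaken* if $\Phi(e)>t_e$. Let $A$ be the set of overtaken blocks, and let $N=B_K\setminus A$. The next lemma pays for the service and for the blocks of $N$.

**Lemma 3.4** $C_s(S)+f(N)\le V_A(\Phi)$.

*Proof.* Let $N_k$ consist of the blocks of $N$ bought in phase $k$, and put $T_k=A\cup B_{k-1}$. Then $T_0=A$ and $T_{K+1}=B_K$, and $T_{k+1}$ is the disjoint union of $T_k$ and $N_k$. We claim that

$$V_{T_k}(\Phi_k)-V_{T_{k+1}}(\Phi_{k+1})\ge f(N_k)\qquad(0\le k\le K).\tag{3}$$

Put $\chi=\varphi_k\wedge\Phi_{k+1}$. A block $e\in T_k\setminus B_{k-1}$ is overtaken and has $t_e\ge t_k$, so $\Phi(e)>t_k$. The functions $\varphi_0,\dots,\varphi_k$ are at most $t_k$. Hence $\Phi_{k+1}(e)=\Phi(e)>\varphi_k(e)$, which means that $\chi(e)=\varphi_k(e)$.

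Apply (1) to $\varphi_k$ and $\Phi_{k+1}$. The terms of the blocks in $T_k\setminus B_{k-1}$ cancel, and we get

$$V_{T_k}(\Phi_k)-V_{T_k}(\Phi_{k+1})=V_{T_k}(\varphi_k)-V_{T_k}(\chi)=P(B_{k-1},t_k)-V_{B_{k-1}}(\chi).$$

We also have

$$V_{T_k}(\Phi_{k+1})-V_{T_{k+1}}(\Phi_{k+1})=R_{N_k}(\Phi_{k+1})\ge R_{N_k}(\chi).$$

Adding these two relations and using $\chi\le t_k$, we see that the left side of (3) is at least

$$P(B_{k-1},t_k)-V_{B_{k-1}\cup N_k}(\chi)\ \ge\ P(B_{k-1},t_k)-P(B_{k-1}\cup N_k,t_k).$$

Now insert the blocks of $N_k$ into $B_{k-1}$ in their order of purchase. Each block $e$ joins a subset of the set that the algorithm owned when it bought $e$. By Lemma 3.1(b), its gain is at least $f_e$. This proves (3).

Summing (3) over $k$ gives $V_A(\Phi)\ge f(N)+P(B_K,t_K)$. Finally, $P(B_K,t_K)\ge C_s(S)$ by the stopping rule. ∎

**Splitting by Scale.** Lemma 3.3 applies at the end of one phase, whereas $\Phi$ combines all phases. To connect them, define for $r>0$ and $y\ge0$

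$$h_r(y)=\big(\min\{\,y-r,\ r,\ 5r-y\,\}\big)^+ .$$

This function is $1$-Lipschitz in $y$, is at most $r$, and is positive exactly when $r<y<5r$. Put $\lambda=\ln(8/5)=0.4700\ldots$, and let $\mu$ be the measure $dr/(\lambda r)$ on $(0,\infty)$.

**Lemma 3.5** *Let $y\ge0$.*

(a) *$\int h_r(y)\,d\mu(r)=y$, and the set $\{r:h_r(y)>0\}$ has measure at most $(\ln5)/\lambda$.*

(b) *If $0\le\tau\le y$, then $\int_\tau^\infty\big(h_r(y)-\frac4{13}\tau\big)^+d\mu(r)\le y-\tau$.*

*Proof.* The case $y=0$ is trivial, and by scaling we may otherwise take $y=1$. Then $h_r(1)$ equals $5r-1$ on $[\frac15,\frac14]$, equals $r$ on $[\frac14,\frac12]$, equals $1-r$ on $[\frac12,1]$, and vanishes elsewhere. For $0\le a\le\frac14$, integration over these three intervals gives

$$\int_0^\infty(h_r(1)-a)^+\,\frac{dr}r=\lambda-a\ln5+(1+a)\ln(1+a)+(1-a)\ln(1-a).\tag{4}$$

Part (a) follows by taking $a=0$ and noting that $h_r(1)>0$ exactly on $(\frac15,1)$.

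For (b), put

$$J(\tau)=\int_\tau^1\Big(h_r(1)-\frac{4\tau}{13}\Big)^+\frac{dr}r .$$

We show that $J(\tau)\le\lambda(1-\tau)$ in three ranges.

- *$0\le\tau\le\frac14$.* Let $a=4\tau/13\le1/13$. The last two terms of (4) sum to
$$\sum_{n\ge1}\frac{a^{2n}}{n(2n-1)}\le\frac{a^2}{1-a^2}\le0.078\,a .$$
Since $\ln5-0.078>1.53>13\lambda/4$, we get $J(\tau)\le\lambda-\frac{13}4\lambda a=\lambda(1-\tau)$.

- *$\frac14\le\tau\le\frac12$.* Here
$$J(\tfrac14)-J(\tau)\ge\int_{1/4}^\tau\Big(r-\frac1{13}\Big)\frac{dr}r\ge\frac9{13}\Big(\tau-\frac14\Big).$$
The bound follows from the previous case, because $9/13>\lambda$.

- *$\frac12\le\tau\le1$.* Here $J(\tau)\le\int_\tau^1(1-r)\,dr/r=\tau-1-\ln\tau$. This convex function is at most $\lambda(1-\tau)$ at both endpoints, and hence on the whole interval. ∎

The saving in Lemma 3.5(b) is what pays for the overtaken blocks.

**Theorem 3.6** *On every feasible metric instance of UniFL as defined in Section 1.2, and in particular of 1-CFL, the algorithm runs in polynomial time, never decreases a capacity, and returns a solution with*

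$$C(S)\le4.95\,C_f(S^*)+3.43\,C_s(S^*).$$

*Proof.* For a bought block put $\tau_e=a_e+f_e/u_e$, so that $a_e=\frac4{13}\tau_e$. If $e\in A$, then $\tau_e\le t_e<\Phi(e)$ by Lemma 3.2(a). Since $C_f(S)=f(A)+f(N)$, Lemma 3.4 gives

$$C(S)\le V_A(\Phi)+f(A)=\sum_jd_j\Phi(j)-\sum_{e\in A}u_e\big(\Phi(e)-\tau_e\big).\tag{5}$$

For $r>0$, let $\gamma_r(v)=h_r(\Phi(v))$. This is a price function bounded by $r$. Let $B(r)$ be the set of bought blocks with $t_e\le r$. By Lemma 3.5(a),

$$\int V_{B(r)}(\gamma_r)\,d\mu(r)=\sum_jd_j\Phi(j)-\sum_{e\in B_K}u_e\int_{t_e}^\infty\big(h_r(\Phi(e))-a_e\big)^+d\mu(r).$$

If $e\in N$, the last integral vanishes, because $\Phi(e)\le t_e\le r$ throughout its range. If $e\in A$, it is at most $\Phi(e)-\tau_e$ by Lemma 3.5(b). Comparing with (5),

$$C(S)\le\int V_{B(r)}(\gamma_r)\,d\mu(r).\tag{6}$$

We bound the integrand in three ranges of $r$.

- For $r<t_0$ it is at most $Dr$. This range contributes at most $Dt_0/\lambda<0.001$.
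- For $r\ge t_K$ it is zero, since $\gamma_r=0$.
- For $t_k\le r<t_{k+1}$ with $k<K$, we have $B(r)=B_k$, and $\gamma_r/(1+\eta)$ is a price function bounded by $t_k$. The function $V_{B_k}$ is concave and vanishes at $0$. So Lemma 3.3 gives
$$V_{B_k}(\gamma_r)\le(1+\eta)\,V_{B_k}\Big(\frac{\gamma_r}{1+\eta}\Big)\le(1+\eta)\,w\big(\{v:\gamma_r(v)>0\}\big).$$

By Lemma 3.5(a), each point $v$ is charged for a set of values of $r$ of measure at most $(\ln5)/\lambda<3.4244$. Hence (6) yields

$$C(S)\le3.4244\,(1+\eta)\Big(\frac{13}9C_f(S^*)+C_s(S^*)\Big)+0.001\le4.949\,C_f(S^*)+3.427\,C_s(S^*)+0.001 .$$

Both $C(S)$ and $C(S^*)$ are integers. If $C(S^*)=0$, this forces $C(S)=0$. Otherwise $0.001\le0.001\,C(S^*)$, and the stated bound follows. The running time was bounded in Section 2. ∎

We now turn to the mechanism. The essential fact is that a seller has no influence on the run until its first block is bought.

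**Lemma 3.7** *Fix the reports of the other sellers. If seller $i$ wins, then it also wins after lowering its reported opening cost. In 1-CFL it also wins after raising its reported capacity.*

*Proof.* Call the run with facility $i$ deleted the reference run. The penalties and the order of the facilities do not depend on the reports, and the stopping rule looks only at bought blocks. So, for any report of $i$, the actual run agrees with the reference run until a block of $i$ is first bought.

Suppose that this happens at some step under the original report. Consider the changed report. If a block of $i$ is bought at an earlier step, we are done. Otherwise the run reaches the same step with the same blocks and the same penalty. No facility preceding $i$ has an admissible operation there.

The block that was originally bought now has no larger cost, no larger toll and no smaller size. Its gain has therefore not decreased, and it is still admissible. So $i$ is chosen. ∎

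**Theorem 3.8** *Suppose that each facility has its own seller and that no seller is indispensable. Then the mechanism of Section 2 is deterministic and truthful, runs in polynomial time, and returns a solution of cost at most $4.95$ times the optimum, in both settings of Section 1.3:*

(i) *metric UniFL with private opening costs $f_i$ and public functions $H_i$;*

(ii) *metric 1-CFL with private opening costs and private capacities, where a winner must provide its reported capacity.*

*Proof.* Fix a seller $i$ and the reports of the others. The instance without $i$ is feasible, so the reference run stops, at some penalty $T$ of polynomial bit length. No gain at any step of that run exceeds $DT$. Hence $i$ loses with any bid above $DT$. It wins with some bid whenever it is a winner in the actual run. By Lemma 3.7, its winning bids are then exactly $0,1,\dots,\theta_i$, and binary search finds $\theta_i$ with polynomially many runs. If no bid wins, put $\theta_i=-1$.

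In setting (i), $\theta_i$ does not depend on the bid of $i$. The payment reimburses $H_i(q_i)$, so the seller's utility is $\theta_i-f_i$ if it wins and $0$ if it loses. An honest bid wins exactly when $f_i\le\theta_i$. It therefore earns $(\theta_i-f_i)^+$, which is the best possible.

In setting (ii), write $\theta_i(u)$ for the threshold when the reported capacity is $u$. By Lemma 3.7, it is non-decreasing in $u$. A report with $u\le u_i$ earns at most

$$(\theta_i(u)-f_i)^+\le(\theta_i(u_i)-f_i)^+,$$

and the honest report earns the right side. A report with $u>u_i$ either loses or incurs infinite cost.

Thus the mechanism is truthful in both settings. The ratio follows from Theorem 3.6. ∎

Theorem 3.8 does not cover a seller whose entire function $G_i$ is private, or a seller who owns several facilities. Such a seller can change the later course of the run through its first sale. We leave open whether a polynomial time truthful mechanism with a constant ratio exists in those settings.

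## References

[1] V. Pandit, N. Garg, R. Khandekar, and A. Kumar. Improved local search algorithm for universal facility location. IBM Research Report.

[2] M. Pál, É. Tardos, and T. Wexler. Facility location with nonuniform hard capacities. In *FOCS*, 2001.

[3] M. Mahdian and M. Pál. Universal facility location. In *ESA*, 2003.

[4] J. Zhang, B. Chen, and Y. Ye. A multiexchange local search algorithm for the capacitated facility location problem. *Mathematics of Operations Research* 30, 2005.

[5] J. Vygen. From stars to comets: improved local search for universal facility location. *Operations Research Letters* 35, 2007.

[6] E. Angel, N. K. Thang, and D. Regnault. Improved local search for universal facility location. In *COCOON*, 2013.

[7] M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. In *ESA*, 2012.

[8] M. Bansal, N. Garg, and N. Gupta. A 5-approximation for universal facility location. In *FSTTCS*, 2018.

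[9] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. In *FOCS*, 2014. arXiv:1407.3263.

[10] M.-J. Kao. Improved LP-based approximation algorithms for facility location with hard capacities. arXiv:2102.06613, 2021.

[11] Z. Friggstad and P. Wu. Multiple swap local search approximations for uniform-cost capacitated facility location with extensions to outliers. arXiv:2610.41187, 2026.

[12] H. Minooei and C. Swamy. Truthful mechanism design for multidimensional covering problems. In *WINE*, 2012. arXiv:1211.3201.

[13] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. In *STOC*, 2005.

[14] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 1982.

[15] J. Bar-Ilan, G. Kortsarz, and D. Peleg. Generalized submodular cover problems and applications. *Theoretical Computer Science* 250, 2001.

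[16] K. Jain, M. Mahdian, E. Markakis, A. Saberi, and V. V. Vazirani. Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM* 50, 2003.

[17] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM* 48, 2001.

[18] D. Lehmann, L. I. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM* 49, 2002.

[19] T. Carnes and D. B. Shmoys. Primal-dual schema for capacitated covering problems. In *IPCO*, 2008.

[20] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.
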